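# EVENTUALLY ERROR-FREE SELECTIVE CLASSIFICATION: A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

Under a smoothness condition, a nearest neighbor rule that may abstain reaches an error rate of exactly zero at a finite sample size. We determine when any rule can do this, and at what cost in abstention. Fix a Borel-parametrized model of conditional label probabilities on a Polish space, with finitely many labels. Consider all distributions whose confident labels and wrong labels the model can reproduce on almost every finite sample. In the worst case over these distributions, the limiting abstention needed beyond that of Chow's rule is either zero, or positive but arbitrarily small, or nearly total. Two combinatorial conditions separate the three cases. For each fixed marginal distribution we also find the infimum of this cost. For noise-free binary labels and vanishing abstention, the three cases correspond to finitely many mistakes, an arbitrarily slowly growing number of mistakes, and no sublinear mistake bound.

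## 1. Introduction.

A classifier that passes hard cases to an expert is most useful if its remaining answers need no checking. This calls for an error rate that is exactly zero. We ask when a finite sample can deliver it, and how many cases must be passed on in return.

Data are drawn i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a complete separable metric space and $2\le|\mathcal Y|<\infty$. Write $\mu$ for the marginal on $\mathcal X$ and $\eta_y(x)=P(Y=y\mid X=x)$. Fix a rejection threshold $\frac12<\tau<1$. Chow's rule [3] predicts a label whose probability exceeds $\tau$, and otherwise returns "?". Following Kumar and Dasgupta [16], we compare a classifier $g:\mathcal X\to\mathcal Y\cup\{?\}$ with it through three risk functionals:

$$\textbf{(error rate)}\quad \mathcal R_e(g)=\mu\{x: g(x)\ne{?},\ \eta_{g(x)}(x)<\max_y\eta_y(x)\},$$

$$\textbf{(type 1 abstention rate)}\quad \mathcal R_a^1(g)=\mu\{x: g(x)={?},\ \max_y\eta_y(x)>\tau\},$$

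$$\textbf{(type 2 abstention rate)}\quad \mathcal R_a^2(g)=\mu\{x: g(x)\ne{?},\ \max_y\eta_y(x)<\tau\}.$$

Unlike [16], we make no charge for the way an exact tie is resolved.

The $(k,k')$-rule [13] predicts when at least $k'$ of the $k$ nearest neighbors agree. According to [16, Theorem 3.4], for smooth $\eta$ and large samples it has $\mathcal R_e=0$ with high probability, even though the labels are noisy. We isolate this property. A learning rule $(g_n)$ is **eventually error-free** under $P$ if, almost surely, $\mathcal R_e(g_n)=0$ for all large $n$.

We replace smoothness by an arbitrary Borel-parametrized model $\mathcal F$ of conditional probability functions. A rule is required to work for all distributions *compatible* with $\mathcal F$ (Definition 2.1). These include every $P$ with $\eta\in\mathcal F$. If $\mathcal F$ is a class of deterministic classifiers, they include every $P$ with a Bayes classifier in $\mathcal F$, whatever the noise. Our results are as follows.

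I. *A trichotomy* (Theorem 3.1). Over the compatible distributions, the type 1 abstention rate of an eventually error-free rule can be made to vanish, or can be made arbitrarily small but not to vanish, or must come arbitrarily close to one. We characterize each case. Examples are, respectively, Lipschitz functions with a fixed constant, half-planes, and convex sets.

II. *The exact cost for each marginal* (Theorems 4.1 and 4.2). The infimum of the achievable worst-case type 1 abstention rates is the largest mass, as a supremum, of a set whose random samples are shattered. Below this level the error has no guaranteed rate of decay.

III. *Mistake bounds* (Theorems 5.1 and 5.2). For noise-free binary labels and vanishing abstention, if some sublinear mistake bound is achievable, then so is every nondecreasing unbounded one.

IV. *A veto for nearest neighbors.* The positive results in I and II come from withholding some answers of any consistent rule (Algorithm 1). In $\mathbb R^d$ that rule can be the $(k,k')$-rule.

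The time at which errors stop depends on $P$ and on the sample, and the learner does not know it. We make no claim of computational efficiency. The lower bounds range over all compatible distributions, which in general form a larger family than those with $\eta\in\mathcal F$.

### 1.1. Background and Related Work.

**Selective classification.** Learning without errors goes back to Rivest and Sloan [21]. El-Yaniv and Wiener [7] showed that a learner that is never wrong, at any sample size, must abstain wherever two consistent hypotheses disagree. For half-planes and a single label on the uniform circle, this is almost everywhere. Extensions to noisy labels control abstention through the disagreement coefficient [8, 26]. The KWIK model and its relaxations [17, 22, 28] trade mistakes against abstentions on adversarial sequences, and Jiang [14] determines minimax risks when errors have a fixed finite price. Allowing errors during a finite initial period gives a different theory, in which no disagreement coefficient or margin condition appears.

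**Universal learning and shattering.** Without abstention, Bousquet et al. [2] proved a trichotomy of distribution-dependent learning rates. We borrow their use of an ordinal to measure progress. Our three cases cut across theirs: the class of all functions on $\mathbb N$ is in their hardest case and our easiest. Star sets [12] and trees of finite stars [11] govern active learning; our stars are uncountable. Inferring a label from the sets that remain shattered is an idea of Hanneke [10] for VC classes, applied to abstention in [9].

Sets whose random samples are shattered appear in the work of Talagrand [23] and Vapnik [25] on uniform convergence. The bracketing theorems of [1, 24] readily give eventual zero error with arbitrarily small abstention in a special case: a countable universal Glivenko–Cantelli class, a known marginal, and no noise. Testing and prediction with finitely many errors are studied in [4, 27]. Our slow-rate construction follows the method of [5].

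## 2. Preliminaries.

A *model* is a nonempty family $\mathcal F=\{\eta^w:w\in W\}$ of maps from $\mathcal X$ to distributions on $\mathcal Y$, where $W$ is Polish and $(w,x)\mapsto\eta^w(x)$ is Borel. It is a *concept class* if every $\eta^w(x)$ is a point mass. Learning rules are universally measurable and may use independent randomness.

### 2.1. Claims and compatibility.

To each $z=(x,y)$ we attach two *claims* about a conditional probability function:

$$z^+:\ \eta_y(x)>\tau\quad\text{(“$y$ is confident”)},\qquad z^-:\ \eta_y(x)<\max_{y'}\eta_{y'}(x)\quad\text{(“$y$ is wrong”)}.$$

We also write a claim as $(x,u)$, where $u\in\mathcal Y\times\{+,-\}$ is its *type*. A claim is *true* if it holds for $P$. A finite set of claims is *feasible* if a single member of $\mathcal F$ satisfies all of them.

**Definition 2.1 (Compatibility).** $P$ is *compatible* with $\mathcal F$ if, for every $m$ and $\mu^m$-almost every $(x_1,\dots,x_m)$, every choice of one true claim at each $x_i$ is feasible.

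Since claims are strict inequalities, this holds whenever $\eta$ is an $L^1(\mu)$-limit of members of $\mathcal F$.

We encode finite sets of claims by finite sequences, which form a Polish space. A *hereditary family* is an analytic collection of finite sets of claims that is closed under taking subsets. The feasible sets form a hereditary family $\mathcal G_0$.

### 2.2. Shattered sets and stars.

A list $S=(z_1,\dots,z_m)$ in $\mathcal X\times\mathcal Y$ is *shattered given* a set of claims $T$ if $T\cup\{z_1^{\sigma_1},\dots,z_m^{\sigma_m}\}$ is feasible for all $2^m$ choices of signs. When $T=\emptyset$ we just say that $S$ is *shattered*. The points of $\mathcal X$ in a shattered list are necessarily distinct.

**Definition 2.2 (Shattered Cantor set).** $\mathcal F$ *shatters a Cantor set* if there are a homeomorphic copy $K\subseteq\mathcal X$ of $\{0,1\}^{\mathbb N}$ and a label $y$ such that every finite list of distinct elements of $K\times\{y\}$ is shattered.

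**Definition 2.3 (Endless stars).** For any collection $\mathcal G$ of finite sets of claims, let $\mathcal G'$ consist of those $T$ for which there are a Cantor set $K$ and a label $y$ with

$$T\cup\{(x_0,y)^-,(x_1,y)^+,\dots,(x_m,y)^+\}\in\mathcal G\tag{1}$$

for all $m\ge0$ and all distinct $x_0,\dots,x_m\in K$. We say $\mathcal F$ has *endless stars* if some nonempty collection $\mathcal G$ of feasible sets satisfies $\mathcal G\subseteq\mathcal G'$.

In words, however many points of $K$ have been confirmed to carry the label $y$, any other point can still be an exception. After the exception appears, the same situation arises again.

### 2.3. Empirical estimates and the veto.

Noisy labels do not reveal which claims are true, but they give lower bounds on how often claims of each type are true. Type $(y,+)$ has one *test*, $\psi(Y)=1\{Y=y\}-\tau$. Type $(y,-)$ has the tests $\psi(Y)=1\{Y=y'\}-1\{Y=y\}$ for $y'\ne y$. Put $\bar\psi(x)=\mathbb E[\psi(Y)\mid X=x]$. Then $(x,u)$ is true exactly when $\bar\psi(x)>0$ for some test of type $u$.

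Fix a countable algebra $\mathcal A$ generating the Borel sets of $\mathcal X$. Enumerate the triples $(A,u,\psi)$ in which $A\in\mathcal A$ and $\psi$ is a test of type $u$. Give each training point $X_i$ an independent, uniformly random type $u_i$.

**Definition 2.4 (Plausibility).** A set $T\subseteq\{(X_i,u_i):i\le n\}$ is *plausible* at time $n$ if, for each of the first $n$ triples,

$$\#\{i\le n:X_i\in A,\ u_i=u,\ (X_i,u_i)\in T\}\ \ge\ \sum_{i\le n}1\{X_i\in A,\ u_i=u\}\,\psi(Y_i)-n^{2/3}.\tag{2}$$

A hereditary family is *accepted* at time $n$ if it contains a plausible set.

A *base rule* is a rule $(b_n)$ with $(\mathcal R_e+\mathcal R_a^1+\mathcal R_a^2)(b_n)\to0$ almost surely for every $P$. Thresholding at $\tau$ any estimate of $\eta$ that is strongly universally $L^1$-consistent gives one. In $\mathbb R^d$, the $(k_n,\lceil\tau k_n\rceil)$-rule with random tie-breaking qualifies when $k_n/n\to0$ and $k_n/\log n\to\infty$ [6]. Appendix A gives a base rule for general $\mathcal X$.

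> **Given:** a training set of size $n$, a base rule $b_n$, a hereditary family $\mathcal G$
>
> **To predict at $x$:**
> 1. Let $y=b_n(x)$. **If** $y={?}$, return ?.
> 2. **If** some plausible set $T$ has $T\cup\{(x,y)^-\}\in\mathcal G$, return ?.
> 3. **Else** return $y$.
>
> *Algorithm 1: Vetoing a selective classifier*

The choice $\mathcal G=\mathcal G_0$ can veto everything. Our rules choose a smaller family from the data.

## 3. A trichotomy for eventually error-free rules.

In this section we state the main theorem and locate some familiar models within it.

**Theorem 3.1 (Trichotomy).** *Let $\mathcal X$ be Polish, $\mathcal Y$ finite and $\frac12<\tau<1$. Every model $\mathcal F$ falls into exactly one of the following cases. All limits are almost sure.*

1. *$\mathcal F$ has no endless stars. Then there is a rule that, under every compatible $P$, is eventually error-free and has $\mathcal R_a^1(g_n)+\mathcal R_a^2(g_n)\to0$.*
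2. *$\mathcal F$ has endless stars but shatters no Cantor set. Then for every $\epsilon>0$ there is a rule that, under every compatible $P$, is eventually error-free and has $\limsup\mathcal R_a^1(g_n)\le\epsilon$ and $\mathcal R_a^2(g_n)\to0$. No rule is eventually error-free with $\mathcal R_a^1(g_n)\to0$ under every compatible $P$.*
3. *$\mathcal F$ shatters a Cantor set. Then for every rule that is eventually error-free under all compatible distributions, and every $\epsilon>0$, some compatible $P$ gives $\liminf\mathcal R_a^1(g_n)\ge1-\epsilon$.*

*Proof outline.* Iterate the operation $\mathcal G\mapsto\mathcal G'$, starting from the feasible sets. In case 1 this reaches the empty family at a countable ordinal. The learner runs Algorithm 1 with the last family in the sequence that is accepted. This choice stabilizes, and errors then stop. Any abstention that persisted would form a star, and the next family would be accepted too. With endless stars, an adversary can instead wait for the learner to answer on a star, hide one exception there, and repeat. The remaining statements follow from Section 4. The details are in Appendix D.

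The model need not be known exactly.

**Corollary 3.2.** *Let $\mathcal F_1,\mathcal F_2,\dots$ be models. If all are in case 1, one rule has the guarantee of case 1 for every $P$ compatible with at least one of them. If none is in case 3, then for each $\epsilon>0$ the same holds for the positive guarantee of case 2.*

### 3.1. Examples.

**Smooth models are in case 1.** Suppose the members of $\mathcal F$ share a modulus of continuity. A Cantor set contains arbitrarily close points $x_0,x_1$, for which $\eta_y(x_0)<\frac12$ and $\eta_y(x_1)>\tau$ cannot both hold. So there are no stars. By Corollary 3.2, one rule works for all globally Hölder $\eta$, with unknown exponent and constant, and for every marginal. Local smoothness is not enough: no rule is eventually error-free with $\mathcal R_a^1\to0$ for all distributions on $\mathbb R$ with infinitely differentiable $\eta$ (Remark D.3).

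**Unions of at most $k$ intervals are in case 1.** In (1), take $x_1<x_0<x_2$ within one gap between the points of $T$. This adds at least two label changes along the line, and a feasible set has at most $2k$.

**Half-planes are in case 2.** Their VC dimension is finite, so they shatter no Cantor set. Let $\mathcal G$ consist of the sets of claims satisfied by some classifier $1\{q>ap+b\}$ on points $(p,q)$, with no claim located on the boundary line. If $(a,b)$ works for $T$, so do all nearby parameters. Take $y=0$, and let $K$ lie in a short arc of $q=ap+b-p^2$ near $p=0$. The tangent at $x_0$, lowered slightly, has $x_0$ above it and $x_1,\dots,x_m$ below it. Hence $\mathcal G\subseteq\mathcal G'$.

**Convex polygons are in case 3.** They shatter every finite subset of a circle.

## 4. Distribution-dependent bounds on abstention.

Here we fix the marginal and find the cost of being eventually error-free.

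**Definition 4.1 (Shattered mass).** Let $s(\mu)$ be the supremum of $\mu(A)$ over Borel sets $A$ that admit a Borel map $h:A\to\mathcal Y$ with the following property. For every $m$ and $\mu^m$-almost every $(x_1,\dots,x_m)\in A^m$, the list $((x_i,h(x_i)))_{i\le m}$ is shattered.

For a binary concept class, $s(\mu)=0$ is Talagrand's criterion for the Glivenko–Cantelli property under $\mu$ [23]; our proofs do not use this. For convex polygons and any $\mu$ with a density, $s(\mu)=0$. Indeed, among four random points from a set of positive mass, one lies inside the triangle of the others with positive probability.

### 4.1. Upper bound on risk functionals.

**Theorem 4.1.** *For every model $\mathcal F$ and $\epsilon>0$ there is a rule, not depending on $\mu$, with the following property. Under every compatible $P$ with $s(\mu)<\epsilon$, it is eventually error-free, and almost surely*

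$$\limsup_n\mathcal R_a^1(g_n)\le\epsilon,\qquad \mathcal R_a^2(g_n)\to0.$$

*Proof outline.* The learner looks for a finite list $S$ that stays shattered however many random true claims are imposed. A claim that would destroy this property must be false, outside a null set. So the learner needs to abstain only at points that could be added to $S$. Extending $S$ greedily brings the mass of those points down to at most $s(\mu)$ in the limit. See Appendix B.

### 4.2. Lower bound on risk functionals.

**Theorem 4.2.** *Fix a model $\mathcal F$, a marginal $\mu$, a number $0<s<s(\mu)$, and positive numbers $a_n\to0$. For every rule, even one that knows $\mu$, there is a compatible $P$ with marginal $\mu$ such that almost surely*

$$\liminf_n\left(\mathcal R_a^1(g_n)+\frac{\mathcal R_e(g_n)}{a_n}\right)\ge s.$$

Thus an abstention allowance above $s(\mu)$ gives eventual zero error, while an allowance below $s(\mu)$ gives no rate of convergence for the error.

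## 5. Mistake bounds for noise-free labels.

In this section $\mathcal F$ is a binary concept class. Call $P$ *realizable* if it is compatible and $Y$ is a function of $X$. For such labels, compatibility says that almost every finite sample agrees with some concept. Let $M_n$ count the rounds $i\le n$ in which $g_{i-1}(X_i)\notin\{Y_i,?\}$.

**Theorem 5.1.** *For every nondecreasing unbounded $\phi:\mathbb N\to\mathbb N$, there is a rule with $M_n\le\phi(n)$ for all $n$, on every data sequence. Under every realizable $P$, this rule has $\limsup\mathcal R_a^1(g_n)\le s(\mu)$ almost surely.*

Say that a rule has *vanishing abstention* if $\mathcal R_a^1(g_n)\to0$ almost surely under every realizable $P$.

**Theorem 5.2.** *For a binary concept class, the cases of Theorem 3.1 determine what rules with vanishing abstention can achieve.*

1. *Some such rule makes finitely many mistakes, almost surely, under every realizable $P$.*
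2. *Every nondecreasing unbounded $\phi$ is a mistake bound for some such rule. But each such rule makes infinitely many mistakes, with positive probability, under some realizable $P$.*
3. *For every positive $\phi(n)=o(n)$, each such rule has $M_n/\phi(n)\to\infty$ almost surely under some realizable $P$.*

**List of Appendices.**

- Appendix A analyzes plausible sets and Algorithm 1.
- Appendix B proves Theorem 4.1.
- Appendix C proves Theorem 4.2.
- Appendix D proves Theorem 3.1 and Corollary 3.2.
- Appendix E proves Theorems 5.1 and 5.2.

## APPENDIX A: PLAUSIBLE SETS AND THE VETO

We use completed measures throughout, together with two facts from [15]. Analytic sets are universally measurable. Also, for an analytic set $C$ in a product of Polish spaces, the pairs $(v,\nu)$ such that the probability measure $\nu$ gives the section $C_v$ full measure form an analytic set [15, Theorem 29.26]. These facts make the events and rules below measurable.

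A base rule always exists. Use empirical label frequencies in the partition generated by the first $\lfloor\frac12\log_2n\rfloor$ members of $\mathcal A$, which has at most $\sqrt n$ cells. Apply Hoeffding's inequality to the at most $2^{|\mathcal Y|\sqrt n}$ sets of cell–label pairs. It shows that the estimate approaches the cell averages of $\eta$ in $L^1(\mu)$, almost surely. Those averages converge to $\eta$ by martingale convergence.

### A.1. Testing a hereditary family.

Let $T_n$ be the set of true claims among $(X_i,u_i)$, $i\le n$. Say that $P$ *obeys* a hereditary family $\mathcal G$ if $T_n\in\mathcal G$ almost surely for every $n\ge0$. Thus $P$ is compatible exactly when it obeys $\mathcal G_0$.

**Lemma A.1.** *Almost surely, $T_n$ is plausible for all large $n$.*

*Proof.* For a test $\psi$ of type $u$, we have $1\{(x,u)\text{ is true}\}\ge\bar\psi(x)$. So (2) can fail for $T_n$ only if

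$$\sum_{i\le n}1\{X_i\in A,\ u_i=u\}\big(\psi(Y_i)-\bar\psi(X_i)\big)>n^{2/3}.$$

Conditionally on the points and types, Hoeffding's inequality bounds this probability by $\exp(-n^{1/3}/2)$. Sum over the $n$ triples and apply the Borel–Cantelli lemma. □

**Lemma A.2.** *Fix any $P$ and any hereditary family $\mathcal G$. Almost surely, for all large $n$, $\mathcal G$ is accepted at time $n$ if and only if $P$ obeys $\mathcal G$.*

*Proof.* If $P$ obeys $\mathcal G$, use Lemma A.1. The empty family is neither obeyed nor accepted. So suppose $\mathcal G$ is nonempty and not obeyed.

Then there are $m\ge1$, types $v_1,\dots,v_m$, tests $\psi_j$ of type $v_j$, and $0<\gamma\le\frac12$ such that

$$E=\Big\{(x_1,\dots,x_m):\{(x_j,v_j)\}_{j\le m}\notin\mathcal G,\ \ \bar\psi_j(x_j)\ge2\gamma\text{ for all }j\Big\}$$

has positive measure. Approximate $E$ in measure by a finite disjoint union of boxes with sides in $\mathcal A$. If the approximation is close enough, one of the boxes $B=B_1\times\dots\times B_m$ satisfies

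$$\mu^m(B\setminus E)<\tfrac14\gamma^m\mu^m(B).\tag{3}$$

In particular, $\bar\psi_j<2\gamma$ on less than a fraction $\gamma/4$ of $B_j$. Since $\bar\psi_j\ge-1$, its average over $B_j$ is at least $3\gamma/2$.

Put $\pi=1/(2|\mathcal Y|)$. By (2) and the strong law, the following holds almost surely for all large $n$. For every plausible $T$ and every $j$, at least $\gamma\pi n\mu(B_j)$ indices $i$ have $X_i\in B_j$, $u_i=v_j$ and $(X_i,u_i)\in T$. Choosing one such index for each $j$ gives at least $(\gamma\pi n)^m\mu^m(B)$ tuples $(i_1,\dots,i_m)$.

Now count all index tuples with $u_{i_j}=v_j$ for every $j$ and $(X_{i_1},\dots,X_{i_m})\in B\setminus E$. Tuples with a repeated index number $O(n^{m-1})$. So by the strong law for U-statistics, the count is $(\pi n)^m(\mu^m(B\setminus E)+o(1))$. By (3), this is eventually smaller than the previous count.

Hence every plausible $T$ contains a set of claims that is not in $\mathcal G$. By heredity, $T\notin\mathcal G$. □

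### A.2. Guarantees for Algorithm 1.

For a claim $c$, define the hereditary family $\mathcal G[c]=\{T:T\cup\{c\}\in\mathcal G\}$. Algorithm 1 vetoes the label $y$ at $x$ exactly when $\mathcal G[(x,y)^-]$ is accepted. Let

$$U(\mathcal G)=\{x:\text{for some }y,\ \eta_y(x)>\tau\text{ and }P\text{ obeys }\mathcal G[(x,y)^-]\}.$$

**Lemma A.3.** *Suppose $P$ obeys $\mathcal G$.*

(a) *For almost every $x$ and every true claim $c$ at $x$, $P$ obeys $\mathcal G[c]$.*

(b) *Algorithm 1, run with $\mathcal G$, is eventually error-free. Almost surely, $\mathcal R_a^2(g_n)\to0$ and $\limsup\mathcal R_a^1(g_n)\le\mu(U(\mathcal G))$.*

*Proof.* We have $T_{n+1}\in\mathcal G$ almost surely, and $u_{n+1}$ takes each value with positive probability. Hence, for almost every pair consisting of a training sequence and a point $x$,

$$T_n\cup\{c\}\in\mathcal G\quad\text{for all }n\text{ and all true claims }c\text{ at }x.\tag{4}$$

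Fixing $x$ first in Fubini's theorem gives (a).

Now fix the training sequence first. By Lemma A.1, $T_n$ is plausible from some time $n_0$ on, and $n_0$ does not depend on $x$. For $n\ge n_0$, (4) shows that every wrong label is vetoed at almost every $x$. So $\mathcal R_e(g_n)=0$.

A veto cannot increase $\mathcal R_a^2$. Finally,

$$\mathcal R_a^1(g_n)\le\mathcal R_a^1(b_n)+\mathcal R_e(b_n)+\mu\{x:\exists y,\ \eta_y(x)>\tau,\ \mathcal G[(x,y)^-]\text{ is accepted at time }n\}.$$

Apply Lemma A.2 for each $(x,y)$, then Fubini's theorem and dominated convergence. The last term tends to $\mu(U(\mathcal G))$ almost surely. □

## APPENDIX B: UPPER BOUND ON ABSTENTION

Fix a compatible $P$. For a list $S$, let $\mathcal G_S$ be the hereditary family of all $T$ given which $S$ is shattered. Write $S+z$ for $S$ with $z$ appended, so that

$$\mathcal G_{S+z}=\mathcal G_S[z^+]\cap\mathcal G_S[z^-].\tag{5}$$

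Call $S$ *valid* if $P$ obeys $\mathcal G_S$. The empty list is valid, sublists of valid lists are valid, and valid lists are shattered. Define

$$L(S)=\{x:S+(x,y)\text{ is valid for some }y\}.$$

For valid $S$, Lemma A.3(a) and (5) give

$$\mu(U(\mathcal G_S))\le\mu(L(S)).\tag{6}$$

**Lemma B.1.** *Let $X_1',X_2',\dots$ be i.i.d. from $\mu$. Almost surely, for every $\epsilon>s(\mu)$, there is a valid list $S$ with points among the $X_i'$ and $\mu(L(S))<\epsilon$.*

*Proof.* Order the labels, and let $S_0$ be empty. Given $S_i$, let $h_i(x)$ be the first label $y$ for which $S_i+(x,y)$ is valid, or ? if there is none. If $h_i(X_{i+1}')\ne{?}$, append $(X_{i+1}',h_i(X_{i+1}'))$ to obtain $S_{i+1}$. Otherwise let $S_{i+1}=S_i$. Every $S_i$ is valid.

The finite set of labels available at $x$ can only shrink as $i$ grows. So $h_i(x)$ is eventually constant, with limit $h(x)$. The sets $L(S_i)$ decrease to $A=\{h\ne{?}\}$. It suffices to prove that $\mu(A)\le s(\mu)$ almost surely.

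Fix $m$. For $f:\mathcal X\to\mathcal Y\cup\{?\}$, draw $m$ independent points from $\mu$, label them by $f$, and discard those marked ?. Let $\Delta(f)$ be the probability that the resulting list is not shattered. Then $|\Delta(f)-\Delta(f')|\le m\,\mu\{f\ne f'\}$, so $\Delta(h_i)\to\Delta(h)$.

We can compute $\mathbb E\Delta(h_i)$ using the points $X_{i+1}',\dots,X_{i+m}'$. If each $X_{i+j}'$ were labeled by $h_{i+j-1}$ in place of $h_i$, the resulting list would be a sublist of $S_{i+m}$, and hence shattered. Since $X_{i+j}'$ is independent of $(h_i,h_{i+j-1})$,

$$\mathbb E\Delta(h_i)\le\sum_{j=1}^m\mathbb E\,\mu\{h_i\ne h_{i+j-1}\}\longrightarrow0.$$

So almost surely $\Delta(h)=0$ for every $m$. After a change on a null set, $A$ and $h$ are as in Definition 4.1. □

*Proof of Theorem 4.1.* Split the data into two independent streams, and let $n$ be the length of each. Use the first for the base rule and the plausible sets. Discard the labels of the second, and call its points $X_i'$ and its empirical measure $\mu_n'$.

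A *candidate* is a finite sequence of pairs (index, label). It specifies a list $S$ with points among the $X_i'$. Enumerate the candidates in advance. Put

$$L_n(S)=\{x:\mathcal G_{S+(x,y)}\text{ is accepted at time }n\text{ for some }y\}.$$

At time $n$, consider those of the first $n$ candidates that use only indices up to $n$. Select the first for which $\mathcal G_S$ is accepted and $\mu_n'(L_n(S))<\epsilon$, and run Algorithm 1 with $\mathcal G_S$. If there is none, abstain everywhere.

Fix a candidate. Conditionally on the second stream, Lemma A.2, Fubini's theorem and dominated convergence give $\mu(L_n(S))\to\mu(L(S))$ almost surely. Conditionally on the first stream and on $S$, the points $X_i'$ not used in $S$ are still i.i.d. Hoeffding's inequality and the Borel–Cantelli lemma therefore give

$$\mu_n'(L_n(S))\to\mu(L(S))\quad\text{almost surely.}\tag{7}$$

There are countably many candidates. So almost surely (7) and Lemma A.2 hold for all of them, and Lemma A.3(b) holds for all valid ones.

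By Lemma B.1, some candidate $S^*$ is valid and has $\mu(L(S^*))<\epsilon$. It passes both checks for all large $n$. From then on, the selection is among the finitely many candidates up to $S^*$. Those that are invalid, or have $\mu(L(S))>\epsilon$, are eventually never selected. Thus the rule eventually uses only finitely many families $\mathcal G_S$, each with $S$ valid and $\mu(L(S))\le\epsilon$. Lemma A.3(b) and (6) finish the proof. □

## APPENDIX C: LOWER BOUND

For each label $y$ we need a label distribution $\lambda^y$ whose only true claim is that $y$ is wrong. If $|\mathcal Y|\ge3$, let $\lambda^y$ be uniform on $\mathcal Y\setminus\{y\}$. If $|\mathcal Y|=2$, let it give probability $\tau$ to the other label.

*Proof of Theorem 4.2.* Choose $A$ and $h$ as in Definition 4.1 with $\mu(A)>s$. Shattered points are distinct, so $\mu$ has no atoms in $A$. For Borel $D\subseteq A$, let $P_D$ have marginal $\mu$ and the following labels:

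- on $A\setminus D$, the label is $h(x)$;
- on $D$, it has distribution $\lambda^{h(x)}$;
- outside $A$, it is uniform.

The true claims at $x\in A\setminus D$ are all implied by $(x,h(x))^+$. The only one at $x\in D$ is $(x,h(x))^-$, and there are none outside $A$. Hence $P_D$ is compatible.

Choose $\delta_t>0$ with $\sum_{t\ge1}\delta_t\le\mu(A)-s$. Choose integers $n_1<n_2<\cdots$ with $a_n\le\delta_{t+1}$ for all $n>n_t$. For each $t$, partition $A$ into finitely many cells of mass at most $\kappa_t$, where

$$n_t\kappa_t\le2^{-t-1},\qquad \frac{\kappa_t}{(\delta_t2^{-t-1})^2}\le\frac{2^{-t}}{n_t}.$$

Mark each cell of level $t$ independently with probability $\delta_t$. Let $D$ be the union of all marked cells, and draw the data from $P_D$.

Fix $1\le n\le n_t$, and let $G=\{x\in A:g_n(x)=h(x)\}$. Condition on the sample, the rule's randomness, and all marks except those of the level-$t$ cells containing no sample point. The remaining marks are still independent Bernoulli$(\delta_t)$ variables. The mass of $G$ in the cells that they mark has mean at least $\delta_t(\mu(G)-2^{-t-1})$ and variance at most $\kappa_t$. By Chebyshev's inequality,

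$$\mu(G\cap D)\ge\delta_t\big(\mu(G)-2^{-t}\big)\tag{8}$$

except with probability at most $2^{-t}/n_t$. So almost surely (8) holds for all large $t$ and all $n\le n_t$. Since $\mathbb E\mu(D)\le\sum_t\delta_t$, we can fix a set $D$ with $\mu(D)\le\sum_t\delta_t$ for which this remains true almost surely under $P_D$.

Let $H=\{x\in A:g_n(x)\notin\{h(x),?\}\}$. Then

$$\mathcal R_e(g_n)\ge\mu(G\cap D)+\mu(H\setminus D),\qquad \mu(A)\le\mathcal R_a^1(g_n)+\mu(G)+\mu(H\setminus D)+\mu(D).$$

Together with (8), these give $\mathcal R_a^1(g_n)+\mathcal R_e(g_n)/\delta_t\ge s-2^{-t}$. For $n_{t-1}<n\le n_t$ we have $a_n\le\delta_t$, which proves the theorem. □

**Remark C.1.** In a binary concept class, a concept for which $y$ is wrong at $x$ is confident of the other label. We may then take $\lambda^y$ to be the point mass at the other label. If also $\mu(A)=1$, the distribution constructed is realizable.

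## APPENDIX D: PROOF OF THEOREM 3.1

### D.1. Useful results.

We use two published theorems.

**Mycielski's theorem** [20]. *Let $\nu$ be an atomless Borel probability measure on a Polish space, and let $E_m$ have full $\nu^m$-measure for each $m$. Then there is a Cantor set all of whose $m$-tuples of distinct points lie in $E_m$, for every $m$.*

The original statement is for Lebesgue measure. This form follows from the measure isomorphism theorem, since an uncountable Borel set contains a Cantor set.

**Moschovakis's theorem** ([19, 7C.8]; we use the complementary form of the statement in [18]). *Let $\Phi$ be a monotone operator on the subsets of a Polish space $Z$. Suppose that for every Polish $V$ and analytic $C\subseteq V\times Z$, the set $\{(v,z):z\in\Phi(C_v)\}$ is analytic. Iterate $\Phi$ starting from $Z$, taking intersections at limit ordinals. Then the intersection of the iterates over all countable ordinals is a fixed point of $\Phi$.*

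Every Cantor set carries an atomless probability measure. So for analytic $\mathcal G$, Mycielski's theorem gives

$$T\in\mathcal G'\iff\text{for some }y\text{ and atomless }\nu,\ (1)\text{ holds }\nu^{m+1}\text{-almost everywhere for every }m.\tag{9}$$

Starting from the feasible sets $\mathcal G_0$, put $\mathcal G_{\alpha+1}=\mathcal G_\alpha'$, and take intersections at limit ordinals.

**Lemma D.1.** *For countable $\alpha$, the $\mathcal G_\alpha$ form a decreasing sequence of hereditary families. If $\mathcal F$ has no endless stars, one of them is empty.*

*Proof.* If $\mathcal G$ is closed under subsets, then so is $\mathcal G'$, and $\mathcal G'\subseteq\mathcal G$. The atomless measures form a Borel set, and $\nu\mapsto\nu^{m+1}$ is Borel. Hence, by (9) and [15, Theorem 29.26], the monotone operator $\Phi(\mathcal G)=(\mathcal G\cap\mathcal G_0)'$ satisfies the hypothesis of Moschovakis's theorem. In particular, each $\mathcal G_\alpha$ is analytic.

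The intersection of the $\mathcal G_\alpha$ over all countable $\alpha$ is a fixed point of $\Phi$. If there are no endless stars, it must be empty. Then the empty set of claims is missing from some $\mathcal G_\alpha$, and by heredity this family is empty. □

### D.2. Models without endless stars.

*Proof of case 1.* By Lemma D.1, each feasible set belongs to a last $\mathcal G_\alpha$. There are finitely many plausible sets at time $n$. So if $\mathcal G_0$ is accepted, there is a largest $\alpha_n$ for which $\mathcal G_{\alpha_n}$ is accepted. Run Algorithm 1 with that family. If $\mathcal G_0$ is not accepted, abstain everywhere.

Let $P$ be compatible. It obeys $\mathcal G_0$, it does not obey the empty family, and obedience is preserved by countable intersections. So there is a largest $\alpha$ for which $P$ obeys $\mathcal G_\alpha$. Lemma A.2, applied to $\mathcal G_\alpha$ and $\mathcal G_{\alpha+1}$, shows that $\alpha_n=\alpha$ for all large $n$, almost surely. By Lemma A.3(b), it remains to show that $\mu(U(\mathcal G_\alpha))=0$.

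Suppose not. Choose a Borel set $B\subseteq U(\mathcal G_\alpha)$ of positive mass on which the confident label is a fixed $y$, and let $\nu=\mu(\cdot\mid B)$. For each $x_0\in B$ and all $n,m$,

$$T_{n+m}\cup\{(x_0,y)^-\}\in\mathcal G_\alpha\quad\text{almost surely.}$$

Condition on the event that $X_{n+j}\in B$ and $u_{n+j}=(y,+)$ for $j=1,\dots,m$. This event has positive probability and is independent of $T_n$. By Fubini's theorem, almost every value of $T_n$ satisfies, for all $m$,

$$T_n\cup\{(x_0,y)^-,(x_1,y)^+,\dots,(x_m,y)^+\}\in\mathcal G_\alpha\quad\text{for }\nu^{m+1}\text{-almost every }(x_0,\dots,x_m).$$

Since $(x,y)^-$ and $(x,y)^+$ contradict each other, $\nu$ is atomless. By (9), $T_n\in\mathcal G_{\alpha+1}$ almost surely for every $n$. This contradicts the choice of $\alpha$. □

### D.3. Models with endless stars.

**Lemma D.2.** *Suppose $\mathcal F$ has endless stars, and a rule satisfies $\mathbb E[\mathcal R_e(g_n)+\mathcal R_a^1(g_n)]\to0$ under every compatible distribution. Then under some compatible $P$, almost surely, $g_{i-1}(X_i)$ is a wrong label for infinitely many $i$. For a binary concept class, this also holds with "realizable" in place of both occurrences of "compatible".*

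*Proof.* Let $\mathcal G\subseteq\mathcal G'$ be as in Definition 2.3. We construct sets $C_t\in\mathcal G$ and finitely supported distributions $P_t$. Each point $x$ in the support of $P_t$ will be of one of two kinds:

- it has a deterministic label $y$, and $(x,y)^+\in C_t$;
- it has label distribution $\lambda^y$, and $(x,y)^-\in C_t$.

Thus $C_t$ implies all true claims on that support. To begin, (1) gives some $C_1\in\mathcal G$ containing a claim $z^+$. Let $P_1$ be the point mass at $z$, and put $n_0=1$.

*The step from $t$ to $t+1$.* Put $\delta=2^{-t}$ and $\beta_t=2^{-t}/\max_{r<t}n_r$. Take $K$ and $y$ witnessing $C_t\in\mathcal G'$, and an atomless probability measure $\nu$ on $K$. Let $Q$ draw from $P_t$ with probability $1-\beta_t$, and otherwise draw a point from $\nu$ and label it $y$. By (1), $Q$ is compatible. Under $Q$,

$$\beta_t\,\nu\{g_j\ne y\}\le\mathcal R_e(g_j)+\mathcal R_a^1(g_j).$$

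So there is $n\ge1$ with $\mathbb E_Q\,\nu\{g_j\ne y\}\le\delta$ for all $j\ge n$. Choose, in this order,

$$0<w\le\min(\beta_t,\delta/n),\qquad n_t\text{ with }(1-w)^{n_t}\le\delta,\qquad N\ge n_t^2/\delta.$$

Draw $x_0,\dots,x_N$ independently from $\nu$. Let $\widetilde Q$ be $Q$ with $\nu$ replaced by the uniform distribution on $x_1,\dots,x_N$. Let $P_{t+1}$ draw from $\widetilde Q$ with probability $1-w$, and otherwise return $x_0$ with a label from $\lambda^y$.

Let $\sigma$ be the first time $x_0$ appears in the data. Let $E_t$ be the event that $\sigma\le n_t$ and $g_{\sigma-1}(x_0)=y$. We bound its probability under $P_{t+1}$, averaged over $x_0,\dots,x_N$.

Except with probability $n_t^2/N\le\delta$, none of $x_1,\dots,x_N$ is drawn twice by time $n_t$. Up to this error, we may replace these draws by fresh draws from $\nu$. After that replacement, $\sigma$ is geometric with parameter $w$. Given $\sigma$, the earlier examples are i.i.d. from $Q$ and independent of $x_0\sim\nu$. So the averaged probability that $E_t$ fails is at most

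$$\delta+\Pr(\sigma\le n)+\Pr(\sigma>n_t)+\delta\le4\delta.$$

Fix distinct $x_0,\dots,x_N\in K$, outside the support of $P_t$, for which $E_t$ has probability at least $1-4\delta$ under $P_{t+1}$. Let $C_{t+1}$ be the set in (1) with $T=C_t$ and $m=N$.

*The limit.* In total variation, $\|P_{t+1}-P_t\|\le2\beta_t$. So $P_t$ converges to a distribution $P$ with

$$\|P-P_{t+1}\|\le\sum_{r>t}2\beta_r\le2\cdot2^{-t}/n_t.$$

Every atom keeps its label distribution, and keeps positive mass because $\sum_t\beta_t<\infty$. Any finitely many atoms of $P$ lie in the support of some $P_t$, so $P$ is compatible.

The event $E_t$ involves only $n_t$ examples, so under $P$ it has probability at least $1-6\cdot2^{-t}$. Almost surely, all but finitely many $E_t$ occur. They give wrong answers at distinct points, and hence in distinct rounds.

For a binary concept class, choose $\lambda^y$ as in Remark C.1. Then $P$ and every $Q$ are realizable. □

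An error in a round with $\mathcal R_e(g_{i-1})=0$ has probability zero. So the rule in Lemma D.2 is not eventually error-free under $P$.

**Remark D.3.** The hypothesis on the rule was used only for the distributions $Q$. On $\mathbb R$, run the construction with the initial point at $0$ and with $K\subseteq[2t,2t+1]$ at step $t$. Then $P$ and every $Q$ have infinitely differentiable versions of $\eta$. This proves the statement about local smoothness in Section 3.1.

### D.4. Completing the proof.

Suppose $\mathcal F$ shatters a Cantor set $K$ with label $y$. Consider the finite sets of claims $(x,y)^\pm$ at distinct points of $K$. This collection witnesses endless stars, because $K$ minus a finite set still contains a Cantor set. So the three cases are exclusive and exhaustive.

In case 3, an atomless measure $\mu$ on $K$ has $s(\mu)=1$, and Theorem 4.2 gives the conclusion.

In case 2, we claim that $s(\mu)=0$ for every $\mu$. Otherwise, restrict a set $A$ of positive mass from Definition 4.1 to a part of positive mass on which $h$ is constant. There $\mu$ is atomless, and Mycielski's theorem produces a shattered Cantor set. The positive statement now follows from Theorem 4.1.

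For the negative statement, suppose a rule were eventually error-free with $\mathcal R_a^1\to0$ under every compatible distribution. By bounded convergence it would satisfy the hypothesis of Lemma D.2, which gives a contradiction. □

*Proof of Corollary 3.2.* At time $n$, find the least $j\le n$ for which the family of $\mathcal F_j$-feasible sets is accepted, and use the rule for $\mathcal F_j$. Abstain if there is no such $j$. By Lemma A.2, this index almost surely settles on the least $j$ for which $P$ is compatible with $\mathcal F_j$. □

## APPENDIX E: MISTAKE BOUNDS

For a binary concept class, shattering has its usual meaning and does not depend on the labels in the list. Under a realizable $P$, a concept satisfies a true claim at $x$ exactly when it gives $x$ the correct label. So a list $S$ is valid, in the sense of Appendix B, exactly when for every $m$ the concepts consistent with $m$ fresh examples almost surely shatter $S$.

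*Proof of Theorem 5.1.* Enumerate the finite sets $J$ of positive integers, with $\max\emptyset=0$. Put $S_J=(X_j)_{j\in J}$. For $n\ge\max J$, let $V_{J,n}$ be the set of concepts consistent with the examples $i$ with $\max J<i\le n$. Call $J$ *active* at time $n$ if it is among the first $\phi(n)$ sets, $n\ge\max J$, and $V_{J,n}$ shatters $S_J$.

To predict at $x$, look for an active $J$ and a label $y$ such that $\{h\in V_{J,n}:h(x)\ne y\}$ does not shatter $S_J$. Return $y$ for the first such pair. If there is none, return ?.

If this answer is a mistake, then $V_{J,n+1}$ does not shatter $S_J$, and $J$ is never active again. Hence $M_n\le\phi(n)$ on every sequence.

Now let $P$ be realizable. Conditionally on $S_J$, the examples after time $\max J$ are i.i.d. So the following two statements hold almost surely, for all $J$ at once.

- If $S_J$ is valid, then $J$ is active for all large $n$.
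- For almost every $x\notin L(S_J)$, the class $V_{J,n}$ eventually fails to shatter $S_J+x$.

For the second statement, note that for each such $x$, a block of some fixed length destroys the shattering with positive probability. Disjoint blocks are independent, so this happens almost surely. Then apply Fubini's theorem.

If $J$ is active and $g_n(x)={?}$, then $V_{J,n}$ shatters $S_J+x$. Hence $\limsup\mathcal R_a^1(g_n)\le\mu(L(S_J))$ for every valid $S_J$. Lemma B.1, applied to $X_1,X_2,\dots$, completes the proof. □

*Proof of Theorem 5.2.* Case 1 follows from Theorem 3.1, since an eventually error-free rule almost surely makes finitely many mistakes.

In case 2, $s(\mu)=0$ for every $\mu$, so Theorem 5.1 gives the mistake bounds. Suppose a rule with vanishing abstention made finitely many mistakes, almost surely, under every realizable $P$. The conditional probability of a mistake in round $i$ is $\mathcal R_e(g_{i-1})$. By the conditional Borel–Cantelli lemma, $\sum_i\mathcal R_e(g_i)<\infty$ almost surely. The rule then satisfies the hypothesis of Lemma D.2, whose conclusion is a contradiction.

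In case 3, let $\mu$ be atomless on a shattered Cantor set, and put

$$a_n=\sup_{j\ge n}\sqrt{\frac{\phi(j)+j^{2/3}}{j}}.$$

Then $a_n$ decreases to zero and $na_n/(\phi(n)+n^{2/3})\to\infty$. Apply Theorem 4.2 with $s=\frac12$, together with Remark C.1. Since abstention vanishes, some realizable $P$ gives $\mathcal R_e(g_n)\ge a_n/3$ for all large $n$, almost surely. By Azuma's inequality and the Borel–Cantelli lemma, almost surely for all large $n$,

$$M_n\ge\sum_{i<n}\mathcal R_e(g_i)-n^{2/3}\ge\frac{na_n}{4}-n^{2/3}.$$

Hence $M_n/\phi(n)\to\infty$. □
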